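# The Extent of Murty's Class 2 Polytopes, and the Difficulty of Recognizing Them

Claude

*Autonomous unpublished manuscript*

**Abstract**

Murty [10] placed a convex polytope in *Class 2* if every hyperplane through an extreme point leaves some facet incident at that point entirely on one side, and he proposed an efficient algorithm for enumerating the extreme points of such polytopes. We ask which polytopes this class contains, and whether its members can be recognized.

A Class 2 polytope of dimension $n\ge2$ with $m$ facets has at most $2m-2n+2$ extreme points, and $2m$ linear programs find all of them. It must have at least $n(n+2)/8$ facets. In spite of these restrictions, every rational polytope is a facet of a Class 2 polytope, which can be computed in polynomial time when both the extreme points and the facets of the original are given. Deciding membership in Class 2 is coNP-complete, even when both lists are given. Finally, a polynomial time algorithm that either lists all the extreme points of its input, or correctly reports that the input is outside Class 2, exists iff polytope verification can be solved in polynomial time for all polytopes.

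**Key words** Convex polytopes, enumeration of extreme points, Class 1 and Class 2 polytopes, hyperplane sections, degeneracy, connected sums, polytope verification, coNP-completeness.

## 1 Introduction

We consider the problem of determining how large Murty's Class 2 is.

Throughout, $K$ is a convex polytope of dimension $n$ in $R^n$, specified by $m$ nonredundant linear inequalities, one for each facet. The convex hull of a set $S$ is written $\langle S\rangle$, and "LP" stands for "linear program". In algorithmic statements all data are rational, *size* means the length of the binary encoding, and the dimension is part of the input. We use freely the facts that LPs can be solved in polynomial time and that their extreme point solutions have polynomial size [14].

**Definition 1.1:** A hyperplane *cuts* a convex set if the set has points strictly on both sides of it. An extreme point $v$ of $K$ is *protected* if every hyperplane through $v$ leaves at least one facet incident at $v$ uncut. It is *doubly protected* if every such hyperplane leaves at least two of them uncut.

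In this language, $K$ belongs to **Class 2** of [10] if all its extreme points are protected, and to **Class 1** otherwise.

Every polytope of dimension at most 3 is in Class 2; in dimension 3 this is because a line cuts at most two edges of a vertex figure. In higher dimensions the cross-polytope is a member, but it has $2^n$ facets. It is not evident that the class has any members with polynomially many constraints. We prove the following.

**1. Enumeration in Class 2 is easy (Section 3).** It is enough to maximize and minimize one linear function over each facet.

**2. Class 2 polytopes are highly degenerate (Section 4).** For $n\ge3$, each extreme point lies on at least $2n-3$ facets, and $m\ge n(n+2)/8$.

**3. Polynomially many facets suffice (Section 5).** We construct Class 2 polytopes with $n^{O(1)}$ facets. This is the main construction, and the next two results rest on it.

**4. Class 2 is universal (Theorem 8.1).** Any rational polytope, given by both its extreme points and its facets, can be extended in polynomial time to a Class 2 polytope having it as a facet.

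**5. Membership is hard to decide (Theorems 8.2, 8.3).** Recognizing Class 2 is coNP-complete. Enumerating in Class 2 without being promised membership is as hard as polytope verification for arbitrary polytopes.

## 2 Historical Note

Murty and Chung [11] approached the enumeration of extreme points through *segments* of a polytope. Murty [10] added the dual polytope step, the mukkadvayam checking step, and a nearest point step that solves convex quadratic programs. Class 2 appears there as the hypothesis of Theorem 10.1, which asserts that these steps find every extreme point. We know of no other study of the class. We do not use that theorem, and we make no claim about those particular steps.

In *polytope verification* one is given a polytope by inequalities, together with a list of some of its extreme points, and must decide whether the list is complete. A polynomial time algorithm for this exists iff extreme points can be enumerated in time polynomial in the input and the output [1, 7].

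Several of our tools are classical. Counting faces through their highest and lowest points is familiar from the upper bound theorem [15] and from Khovanskii's work on sections of simple polytopes [8]. In dual form, Perles and Shephard [12] related the faces lost in projections of a facet to the face numbers of the whole polytope. The count in Section 3 is of this kind. Lemma 5.3 uses the hyperplane arrangement argument known from Minkowski sums in fixed dimension [6], and the gluing in Section 6 is the connected sum of polytopes [13].

The combinatorics of hyperplane sections has been studied recently in [2, 3]. For general families of convex sets, the hardness of finding a hyperplane that meets all of them is already implicit in work on sign solvability [9]. In Section 7 we need it when the family consists of all the facets of one polytope. Brandenburg, De Loera and Meroni [3] proved NP-hardness of a weighted slicing problem, and conjectured that it is NP-hard to maximize the number of faces of a given dimension in a hyperplane section. Corollary 7.1 proves this for the facets of the section.

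## 3 Enumerating the Extreme Points of a Class 2 Polytope

Call a row vector $c$ *generic* if $cx$ takes different values at different extreme points of $K$. The vector $(1,t,\dots,t^{n-1})$ is generic for a sufficiently large integer $t$ of polynomial size. Indeed, for extreme points $u\ne v$, the expression $c(u-v)$ is a nonzero polynomial in $t$ with coefficients of polynomial size.

**FO (Facet Optimization Step):** Select a generic $c$. For each facet $F$ of $K$, maximize and minimize $cx$ over $F$. Output the optimum solutions of these $2m$ LPs.

**Theorem 3.1:** *Let $n\ge2$. Then $K$ belongs to Class 2 iff the FO step outputs all the extreme points of $K$ for every generic $c$. In that case $K$ has at most $2m-2n+2$ extreme points.*

**Proof:** Let $v$ be an extreme point. The hyperplane $cx=cv$ leaves a facet $F$ incident at $v$ uncut iff $v$ maximizes or minimizes $cx$ over $F$. For generic $c$ these optima are unique, so every protected extreme point is output.

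If $v$ is not protected, the set of $c$ for which $cx=cv$ cuts all the facets incident at $v$ is open and nonempty. It contains a generic $c$, and for this $c$ the step misses $v$.

The maximizer of $cx$ over $K$ solves at least $n$ of the $2m$ LPs, and so does the minimizer. Hence at most $2m-2(n-1)$ different points are output. □

For $n=3$ this is Euler's bound $2m-4$, which is attained by all simple polytopes.

**A Numerical Example**

The example in Section 8 of [10] is the polytope in $R^4$ defined by the 15 inequalities $\pm x_1\pm x_2\pm x_3\pm x_4\le1$ having at least one minus sign. Its extreme points are the unit vectors, their negatives, and $v=(\frac12,\frac12,\frac12,\frac12)$. Each facet incident at $v$ contains three of the four unit vectors.

For $c=(10,9,-7,-8)$ we have $cv=2$, and $cx=2$ cuts all these facets. So this polytope is in Class 1, and the FO step misses $v$.

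## 4 How Many Facets Are Needed

**Theorem 4.1:** *If $n\ge3$, a protected extreme point lies on at least $2n-3$ facets. In particular, for $n\ge4$ a polytope with a nondegenerate extreme point belongs to Class 1.*

**Proof:** Place the extreme point at the origin, and suppose it lies on at most $2n-4$ facets. Let $a,b$ be its neighbors in some 2-dimensional face. At least $n-2$ facets contain this face. Let $F_1,\dots,F_k$, where $k\le n-2$, be the other facets incident at the origin.

Select successively relative interior points $x^i\in F_i$ so that $a,b,x^1,\dots,x^k$ are linearly independent. This is possible, because the span of the vectors preceding $x^i$ has dimension at most $n-1$ and contains $a,b$. If it contained $F_i$, it would be the hyperplane of $F_i$, and $F_i$ would contain the 2-dimensional face.

Take a linear function $h$ with $h(a)=1$, $h(b)=-1$, and $h(x^i)=0$ for all $i$. The hyperplane $h=0$ cuts the facets containing $a$ and $b$. It is not a supporting hyperplane, so it contains no $F_i$. Since it meets the relative interior of each $F_i$, it cuts them too. So the origin is not protected. □

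**Theorem 4.2:** *A Class 2 polytope of dimension $n$ has at least $n(n+2)/8$ facets.*

**Proof:** Let $t=\lceil n/2\rceil$, and select affinely independent extreme points $v^1,\dots,v^t$. Among the facets incident at $v^i$, let $\mathcal A_i$ be those containing no $v^j$ with $j<i$, and $\mathcal B_i$ those containing no $v^j$ with $j>i$. Each facet is in at most one $\mathcal A_i$ and at most one $\mathcal B_i$.

Suppose $|\mathcal A_i|+|\mathcal B_i|\le n-t$ for some $i$. Select one point on each member of $\mathcal A_i$, and then one on each member of $\mathcal B_i$, keeping these points and $v^1,\dots,v^t$ affinely independent. Before each selection there are at most $n-1$ points, whose affine hull cannot contain a facet, so this is possible.

Hence there is an affine function equal to

- $0$ at $v^i$;
- $-1$ at the $v^j$ with $j<i$ and at the points selected for $\mathcal A_i$;
- $+1$ at the $v^j$ with $j>i$ and at the points selected for $\mathcal B_i$.

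Its zero set cuts every facet incident at $v^i$, a contradiction.

So $|\mathcal A_i|+|\mathcal B_i|\ge n-t+1$ for all $i$, and $2m\ge t(n-t+1)\ge n(n+2)/4$. □

## 5 Class 2 Polytopes With Few Facets

**Note On this Section**

A point $v$ is protected if there are facets joining it to $n+1$ tiny clusters in affinely independent positions, since no hyperplane meets all these clusters. The difficulty is that the points of the clusters need protection too, and many clusters meeting on a common face may create exponentially many facets. We will use two groups of clusters that protect each other, placed so that no facet meets more than four clusters.

**Theorem 5.1:** *For every $n\ge4$ there is a rational polytope $G_n$ of dimension $n$ that has a simplex facet, and all of whose extreme points are doubly protected. It has $O(n^2)$ extreme points and $O(n^{31})$ facets, and both lists can be computed in time polynomial in $n$.*

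Until the proof of the theorem at the end of this section, assume $n\ge13$ and put $d=n-7$.

**The space:** Write
$$R^n=U_1\oplus U_2\oplus X_1\oplus X_2\oplus Y,$$
where the first four summands are copies of $R^2$ and $Y$ has dimension $d-1$. For $z\in R^2$, let $z[U_1]$ denote its copy in $U_1$, and similarly for the other planes. Let $e_1,\dots,e_{d-1}$ be the unit vectors of $Y$, and $e_d=-(e_1+\dots+e_{d-1})$. For $i\in\{1,2\}$ write $i'=3-i$.

**The polygon:** Let $C=\{\pm p_1,\dots,\pm p_n\}$, where
$$p_j=\left(\frac{j^2-1}{j^2+1},\ \frac{2j}{j^2+1}\right).$$
These are $2n$ distinct points of the unit circle. Let $C^\circ$ be the set of the $2n$ extreme points of $\{z: p\cdot z\le1\text{ for all }p\in C\}$.

For $y\neq0$, the function $y\cdot z$ has two maximizers on $C^\circ$ if $y$ is a positive multiple of a point of $C$, and their difference is then orthogonal to $y$. Otherwise it has one maximizer.

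**The labels:** For $j,k=1$ to $n$, let $\alpha_j=j/n^4$ and $\beta_k=(n^2+k)/n^4$. The $n^2$ vectors $\xi=(\alpha_j,\beta_k)$ are called *labels*.

Their ratios $\alpha_j/\beta_k$ are distinct, because equality of two ratios gives $(j-j')n^2=j'k-jk'$, and the right side has absolute value less than $n^2$. All coordinates and ratios of labels lie strictly between $0$ and $1/n$. Consequently:

- every label has length less than 1;
- no label is a positive multiple of a point of $C$;
- no coordinate of a point of $C$ equals an $\alpha_j$ or a $\beta_k$.

For a label $\xi$ with ratio $\rho$, put $s(\xi)=(2\rho,-\rho^2)$. These points lie on a parabola, so no three are collinear. If $\xi=(\alpha_j,\beta_k)$ and $\xi'$ has ratio $\rho'$, then $\xi\cdot s(\xi')=\beta_k(\rho^2-(\rho-\rho')^2)$. Therefore
$$\xi\cdot s(\xi)>\xi\cdot s(\xi')\quad\text{for all labels }\xi'\ne\xi.\tag{1}$$

**Centers and base points:** The *centers of group $i$* are the $2n$ points $p[U_i]$, $p\in C$. If $q$ is the $k$th center of its group, put $u_q=(k,k^2,\dots,k^n)\in R^n$.

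The $2n$ *base points* are $\pm p_j[X_1]+f_j$ for $j=1$ to $n$. Here $f_j=e_j$ for $j\le d$. The seven remaining $f_j$ are $(\pm1,0)[X_2]$, $(0,\pm1)[X_2]$, and three zero vectors.

The positive hull of the base points contains every $f_j$, hence $X_2\oplus Y$, and hence $X_1$. So the origin is an interior point of the convex hull of the centers and base points.

**Clusters:** For a center $q$ of group $i$, form the following $d$ lists of vectors:
$$\begin{aligned}
T_1&=C^\circ[U_i],\qquad T_2=C^\circ[U_{i'}],\qquad T_3=C^\circ[X_{i'}],\\
T_4&=\big((r,0)[X_{i'}]-(\alpha_1+\dots+\alpha_r)q:\ r=0,\dots,n\big),\\
T_5&=\big((0,r)[X_{i'}]-(\beta_1+\dots+\beta_r)q:\ r=0,\dots,n\big),\\
T_6&=\text{three copies of }0,\qquad T_l=\text{one copy of }0\quad(7\le l\le d).
\end{aligned}$$
There are $9n-8\le n^2$ entries in all. Give them different labels.

Let $\delta>0$. An entry $t$ of $T_l$ with label $\xi$ yields the point
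$$q+\delta u_q+\delta^{n+1}\big(e_l+s(\xi)[X_i]+\delta t\big),\tag{2}$$
which is said to have *color* $l$. These points form the *cluster* at $q$.

Let $G$ be the convex hull of the base points and the $4n$ clusters. The *anchor* of a point (2) is $q$, its limit as $\delta\to0$. A base point is its own anchor.

**Lemma 5.1:** *For all sufficiently small $\delta$, no hyperplane meets the convex hulls of $n+1$ clusters of the same group.*

**Proof:** For $n+1$ centers $q$ of one group, let $D(\delta)$ be the determinant with columns $(1,q+\delta u_q)$. This is a polynomial of degree $n$, since its coefficient of $\delta^n$ is a nonzero Vandermonde determinant.

Replacing each $q+\delta u_q$ by any point of the cluster at $q$ changes the determinant by $O(\delta^{n+1})$. So for small $\delta$ all the determinants obtained in this way have the sign of the lowest nonzero term of $D$. By multilinearity, points selected from the convex hulls of these clusters are always affinely independent. □

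**Lemma 5.2:** *Let $q$ be a center of group $i$. Let $v$ be a point of a cluster of group $i'$, or let $i=2$ and $v$ be a base point. For all sufficiently small $\delta$, $G$ has a facet that is a pyramid with apex $v$, whose other extreme points belong to the cluster at $q$. If $v$ is a cluster point, this facet is a simplex.*

**Proof:** Let $\bar v$ be the anchor of $v$. We will define a linear function $g$ that vanishes on $X_i\oplus Y$ and is the inner product with $q$ on $U_i$. Its values on $U_{i'}$ and $X_{i'}$ depend on the case.

Once $g$ is defined, let $\sigma$ consist of those points of the cluster at $q$ whose entry maximizes $g$ within its own list. Let $L$ be the span of $X_i$ and of all differences between two maximizers in the same list. Then $g$ vanishes on $L$.

Since $g(q)=1$, the successive increments of $g$ along $T_4$ are $g((1,0)[X_{i'}])-\alpha_r$. So $T_4$ has two maximizers if $g((1,0)[X_{i'}])$ equals some $\alpha_r$, and one otherwise. The corresponding statement holds for $T_5$.

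**Case 1:** $v$ is a cluster point, with anchor $\bar v=p[U_{i'}]$ and label $\xi=(\alpha_j,\beta_k)$.

Let $g$ be the inner product with $p$ on $U_{i'}$, and with $\xi$ on $X_{i'}$. Each of $T_1,T_2,T_4,T_5$ has two maximizers, and $T_3$ has one. So $L$ is spanned by $X_i$, the line in $U_i$ orthogonal to $q$, the line in $U_{i'}$ orthogonal to $p$, and the vectors
$$(1,0)[X_{i'}]-\alpha_jq,\qquad (0,1)[X_{i'}]-\beta_kq.$$
Thus $L$ has dimension 6. Looking at the $U_{i'}$ component shows that $q-\bar v\notin L\oplus Y$. Also $|\sigma|=d+6=n-1$.

**Case 2:** $i=2$, and $v=\bar v$ is the base point whose $X_1$ component is $p\in C$.

Let $g$ be zero on $U_1$, and the inner product with $p$ on $X_1$. Each of $T_1,T_3$ has two maximizers, all entries of $T_2$ are maximizers, and each of $T_4,T_5$ has one. So $L$ is spanned by $X_2$, $U_1$, the line in $U_2$ orthogonal to $q$, and the line in $X_1$ orthogonal to $p$.

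Again $L$ has dimension 6. Looking at the $X_1$ component shows that $q-\bar v\notin L\oplus Y$.

The rest of the proof is common to both cases. We have $g(q)=g(\bar v)=1$, and $g<1$ at all other centers and base points.

Select a maximizer $t_l$ in each list $T_l$, and a point $w\in\sigma$. The three points of color 6 belong to $\sigma$, and their differences span $X_i$. It follows from (2) that the differences of points of $\sigma$ span the same space as $L$ together with the vectors
$$e_l-e_1+\delta(t_l-t_1),\qquad l=2,\dots,d.$$

As $\delta\to0$, these vectors, a basis of $L$, and $w-v$ tend to $n-1$ linearly independent vectors in the kernel of $g$. Hence, for small $\delta$, the set $\langle\sigma\cup\{v\}\rangle$ is an $(n-1)$-dimensional pyramid with apex $v$. There is a linear function $g_\delta$ that is constant on it and tends to $g$. This function vanishes on $X_i$.

It remains to check that $g_\delta$ is strictly smaller at all the other points defining $G$.

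- For points whose anchor is neither $q$ nor $\bar v$, this follows from $g_\delta\to g$.
- In Case 1, let $v'\neq v$ belong to the cluster of $v$, with label $\xi'$. Then $\delta^{-n-1}g_\delta(v-v')$ tends to $\xi\cdot(s(\xi)-s(\xi'))$, which is positive by (1).
- Let $w'\notin\sigma$ belong to the cluster at $q$, with color $l$ and entry $t$. Let $w_l\in\sigma$ be the point with entry $t_l$. Then $\delta^{-n-2}g_\delta(w_l-w')=g_\delta(t_l-t)$, which tends to $g(t_l-t)>0$.

So the pyramid is a facet of $G$. In Case 1 it has $n$ extreme points, and is a simplex. □

**Lemma 5.3:** *For all sufficiently small rational $\delta$, $G$ has $O(n^{31})$ facets. They can be listed in time polynomial in $n$ and the size of $\delta$.*

**Proof:** For small $\delta$, $G$ contains a fixed ball around the origin. So its facetal inequalities can be written $g\le1$, with the linear functions $g$ uniformly bounded.

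Suppose that for arbitrarily small $\delta$ some facet meets two clusters of group $i$ whose centers are not adjacent on the polygon $\langle C[U_i]\rangle$. A limit of the corresponding functions $g$ would be at most 1 on this polygon, equal to 1 at two nonadjacent extreme points, and 0 at the origin. This is impossible.

So for small $\delta$ the extreme points of each facet lie in one of $(2n)^2$ sets $S$, each consisting of the base points and two adjacent clusters from each group.

Fix such an $S$. It has $O(n)$ points. Let $W$ be the span of $U_1,U_2,X_1,X_2$ and the four vectors $u_q$ involved, so that $\dim W\le12$. Give color $j$ to the base points with $f_j=e_j$. The remaining base points are uncolored and lie in $W$. Each point of $S$ of color $l$ has the form $w+\theta e_l$, with $w\in W$ and $\theta\in\{1,\delta^{n+1}\}$.

Consider a facet $g=1$ whose extreme points lie in $S$. It contains $n$ linearly independent points, so at least $n-12=d-5$ colors occur on it. If color $l$ occurs, then $g(e_l)$ is the minimum of
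$$(1-g(w))/\theta\tag{3}$$
over the points $w+\theta e_l$ of that color in $S$. The points of color $l$ on the facet are exactly those attaining this minimum.

Therefore the facet is determined by:

- the set of at most five missing colors;
- the outcomes of the comparisons between the quantities (3);
- the signs of $1-g(w)$ at the uncolored points.

The last two items depend only on the face containing $g|_W$ in an arrangement of $O(n^2)$ hyperplanes, in a space of dimension at most 12. This arrangement has $O(n^{24})$ faces. They can be listed in polynomial time by inserting the hyperplanes one at a time and solving LPs.

This gives $O(n^2\cdot n^5\cdot n^{24})$ candidate sets of points. Each can be tested for being a facet by linear algebra. □

**Proof of Theorem 5.1:** Let $n\ge13$ and let $\delta$ be small. By Lemma 5.2, each point $v$ in the definition of $G$ is an extreme point, and is the apex of $2n$ facets whose bases lie in the $2n$ clusters of one group.

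A hyperplane through $v$ that cuts such a facet must cut its base, so it meets the convex hull of the corresponding cluster. By Lemma 5.1 it cuts at most $n$ of these $2n$ facets. So $v$ is doubly protected. Lemma 5.2 also provides a simplex facet.

We now bound the size of $\delta$. Consider the determinants with $n+1$ columns $(1,x)$, where each $x$ is a defining point of $G$ or the origin. Their signs determine the facets of $G$, and whether the origin is interior. They also give the conclusion of Lemma 5.1.

Each of these determinants is a polynomial in $\delta$ whose degree and coefficient sizes are polynomial in $n$. By Cauchy's bound on roots, none of the signs changes on an interval $(0,2^{-\pi(n)}]$, for a suitable fixed polynomial $\pi$. Take $\delta=2^{-\pi(n)}$ and $G_n=G$.

For $4\le n\le12$, split $R^n$ into $\lfloor n/2\rfloor$ planes, and a line if $n$ is odd. Let $G_n$ be the convex hull of a rational hexagon symmetric about the origin in each plane, and of $[-1,1]$ on the line. Its facets are the simplices formed by selecting one facet from each summand.

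Let $h$ be an affine function vanishing at an extreme point $v$. We may assume $h(0)\ge0$. Then $h\ge0$ at one point of each opposite pair, and so on a run of at least three consecutive extreme points of each hexagon, which includes $v$ if $v$ lies on that hexagon.

Hence $h\ge0$ on a facet of every summand, and in the summand containing $v$ this facet can be taken to contain $v$. In a hexagon not containing $v$ there are at least two choices. So $v$ is doubly protected. □

## 6 The Completion Procedure

We now protect the extreme points of an arbitrary polytope by attaching copies of $G_n$ to it.

**Theorem 6.1:** *Let $R$ be a rational polytope of dimension $n\ge4$ in $R^n$, given by its $r$ extreme points and its $m$ facets. Let $\mathcal G$ be a set of its facets. In polynomial time we can compute the extreme points and facets of a polytope $K$ with the following properties.*

1. *Every facet of $R$ outside $\mathcal G$ is a facet of $K$.*
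2. *Every extreme point of $R$ lying on no member of $\mathcal G$ is an extreme point of $K$, with the same incident facets.*
3. *All other extreme points of $K$ are protected.*

*The number of facets of $K$ is bounded by a polynomial in $r+m$.*

**Proof:** Move the origin to the average of the extreme points of $R$. The cones over the facets of $R$ form a complete fan. We call the $n$-dimensional cones of a fan *cells*, and their facets *walls*.

Consider a continuous function $\gamma$ that is linear on each cell and positive away from the origin. Call it *admissible* if, whenever two cells share a wall, the linear function of the first is smaller than $\gamma$ in the interior of the second.

We use the standard local criterion for convexity (see [4, Section 2.3]): an admissible function is convex, and its maximal domains of linearity are the cells. So $\{x:\gamma(x)\le1\}$ is a polytope, and the cells are the cones over its facets. Initially, the function equal to 1 on the boundary of $R$ is admissible.

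**Step 1 (Subdivision).** To *star* a cell, introduce the sum $w$ of its generators as a new generator, and replace the cell by the cones generated by $w$ and each of its walls. No other cell changes.

At all times, a cell will be generated by the extreme points of a face $E$ of $R$, together with new generators that are linearly independent modulo the span of $E$. Its walls are obtained by omitting a new generator, or by replacing $E$ with a facet of $E$. So it has at most $n+m$ walls, and it is simplicial iff $E$ is a simplex.

Process in turn each extreme point $v$ lying on a member of $\mathcal G$. Start at a cell inside the cone over that member having $v$ as a generator. While the current cell is not simplicial, star it, and move to the new cell over a wall obtained by replacing $E$ with a facet of $E$ containing $v$.

After at most $n$ starrings we reach a simplicial cell. Its generators include $v$ and all the generators introduced while processing $v$. Simplicial cells are never starred.

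At the end, *mark* all simplicial cells inside the cones over members of $\mathcal G$. Every generator in these cones belongs to a marked cell.

There are at most $rn$ starrings, and at most $m+rn(n+m)$ cells. Each new generator is a sum of at most $r+n$ earlier ones, so all generators have polynomial size.

**Step 2 (Making the subdivision convex).** After a starring, an admissible function for the new fan is obtained by lowering the value at $w$ slightly. So the final fan has an admissible function $\gamma$ equal to 1 at the extreme points of $R$.

These requirements form a system of linear equations and strict linear inequalities of polynomial size, in the coefficients of $\gamma$ on the cells. Compute a solution by linear programming.

**Step 3 (Attaching copies of $G_n$).** Let $F_0$ be a simplex facet of $G_n$. Let $o$ be a point that violates the inequality of $F_0$ and strictly satisfies the other facetal inequalities. Let $\hat G\subset R^{n+1}$ be the cone generated by the vectors $(x,1)$, $x\in G_n$.

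As a basis of $R^{n+1}$ take the $n$ vectors $(x,1)$ for the extreme points $x$ of $F_0$, followed by $-(o,1)$. Write the coordinates as $(y,\psi)$. The inequality of $F_0$ becomes $\psi\ge0$. That of any other facet $F$ becomes
$$\psi\le\lambda_F(y),$$
where $\lambda_F$ is linear with nonnegative coefficients. For the facet adjacent to $F_0$ that omits the $j$th extreme point of $F_0$, the function $\lambda_F$ is a positive multiple of $y_j$.

Put $\phi=\min_{F\ne F_0}\lambda_F$. This concave function is nonnegative exactly on the orthant $y\ge0$, and vanishes on its boundary. The linear pieces of its graph over the orthant are the facets of $\hat G$ other than the cone over $F_0$. Their projections subdivide the orthant without subdividing its walls.

In each marked cell, with generators $w_1,\dots,w_n$, write $x=\sum y_jw_j$ and define
$$\gamma'(x)=\gamma(x)-\tau\phi(y).$$
Elsewhere let $\gamma'=\gamma$. Subdivide each marked cell by the linear pieces of $\phi$.

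For every $\tau>0$, the admissibility condition holds across the new walls. Positivity, and the condition across the old walls, are polynomially many strict linear inequalities in $\tau$ that hold at $\tau=0$. So we can compute a $\tau>0$ for which $\gamma'$ is admissible. Let $K=\{x:\gamma'(x)\le1\}$.

Nothing has changed in the cones over facets outside $\mathcal G$, so Properties 1 and 2 hold. Any other extreme point $v$ of $K$ lies in a marked cell. For that cell, the linear isomorphism
$$(y,\psi)\mapsto\Big(\sum y_jw_j,\ \sum y_j\gamma(w_j)-\tau\psi\Big)$$
carries the cones over the facets $F\ne F_0$ of $G_n$ onto the cones generated by $F'\times\{1\}$, where $F'$ ranges over the facets of $K$ in the cell.

A hyperplane through $v$ corresponds under this isomorphism to a hyperplane through an extreme point of $G_n$, and the two cut corresponding facets. The latter leaves two incident facets uncut, and at least one of these is not $F_0$. So $v$ is protected. □

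## 7 Cutting All the Facets of a Polytope

We use the NP-complete *set splitting* problem [5, problem SP4]. Given a family of subsets $D\subset\{1,\dots,\nu\}$, each with two or three elements, it asks whether signs can be assigned to $1,\dots,\nu$ so that every $D$ receives both signs. We may assume $\nu\ge3$. In this section, hyperplanes are taken within the affine hull of the polytope concerned.

**Theorem 7.1:** *From an instance of set splitting we can compute, in polynomial time, the extreme points and facets of a polytope $\Pi$ with the following properties. If a splitting exists, some hyperplane cuts every facet of $\Pi$. If none exists, no hyperplane meets every facet of $\Pi$.*

**Proof:** Let $M$ consist of the *literals* $x_a,\bar x_a$ for $a=1$ to $\nu$, the symbols $z_1,\dots,z_4$, and a symbol $z_D$ for each set $D$. Let
$$B=\Big\{y\in[0,1]^M:\ \sum_jy_j=3\Big\}.$$
We identify the extreme points of $B$ with the triples in $M$. Two triples are adjacent iff they share two elements. The facets of $B$ are given by $y_j=0$ and $y_j=1$.

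Select the following faces of $B$. Each is an extreme point or an edge, and they are pairwise disjoint.

- **(a)** Each triple in $\{z_1,\dots,z_4\}$, and each triple $\{z_1,z_2,z_D\}$.
- **(b)** Each triple $\{z_1,x_a,\bar x_a\}$.
- **(c)** For each $a$, the edge joining $\{z_2,x_a,x_{a+1}\}$ and $\{z_2,x_a,\bar x_{a+1}\}$, with subscripts modulo $\nu$.
- **(d)** For each $D$, with least element $a$, the convex hull of the triples $\{z_D,x_a,x_b\}$, $b\in D\setminus\{a\}$.

For a selected face $E$, let $I$ be the intersection and $J$ the union of its triples. Put
$$\ell_E(y)=\sum_{j\in I}(1-y_j)+\sum_{j\notin J}y_j.$$
This function is 0 at the triples of $E$ and at least 1 at all other triples. With $\epsilon=1/(200\nu)$, define
$$\Pi=\{y\in B:\ \ell_E(y)\ge\epsilon\text{ for all selected }E\}.$$

For different selected faces we have $\ell_E+\ell_{E'}\ge1$ on $B$, so these truncations do not meet. The extreme points of $\Pi$ are the triples in no selected face, and the points where $\ell_E=\epsilon$ on edges of $B$ leaving a selected face $E$. Its facets are one new facet for each $E$, and the remaining parts of the facets of $B$.

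Every hyperplane in the affine hull of $B$ has an equation $h(y)=0$ with $h$ linear and nonzero. We write $h(j)$ for the coefficient of $y_j$.

**Case 1:** A splitting exists.

Let $h(x_a)=\pm1$ according to the splitting, let $h(\bar x_a)=-h(x_a)$, and let $h$ be 0 on all the $z$ symbols. Every selected face $E$ has a triple at which $h=0$, and this triple contains a $z$ symbol common to all triples of $E$.

Replacing that symbol by a literal of value $+1$ outside the triple gives an edge leaving $E$. The extreme point of the new facet on this edge has $h>0$. A literal of value $-1$ gives one with $h<0$. So all new facets are cut.

Every facet of $B$ contains a triple with $h\ge1$. If that triple belongs to a selected face $E$, follow an edge of the facet that leaves $E$ there. We reach $\Pi$ after a fraction at most $\epsilon$ of the edge, at a point with $h\ge(1-\epsilon)-3\epsilon>0$. The same argument gives a point with $h<0$. So the old facets are cut too.

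**Case 2:** No splitting exists.

Suppose $h=0$ meets all the new facets, and normalize so that $\max_j|h(j)|=1$. A point with $\ell_E=\epsilon$ is a convex combination of triples with total weight at most $\epsilon$ outside $E$. Since $|h|\le3$ on $B$, every selected face contains a point at which $|h|\le\eta$, where $\eta=6\epsilon$.

The faces (a) give $|h(z_k)|\le2\eta$ and $|h(z_D)|\le5\eta$. The faces (b) and (c) then give
$$|h(x_a)+h(\bar x_a)|\le3\eta,\qquad |h(x_a)|\le|h(x_{a+1})|+6\eta.$$

Since $5\eta<1$, some literal has a coefficient of absolute value 1. Going around the cycle, we get $|h(x_a)|\ge1-6\nu\eta>1/2$ for all $a$.

As there is no splitting, for some $D$ the numbers $h(x_a)$, $a\in D$, all have the same sign. On the corresponding face (d) we then have $|h|>1-5\eta>\eta$ everywhere, a contradiction. □

**Corollary 7.1:** *Given the extreme points and facets of a rational polytope of dimension $k$, it is NP-hard to find a hyperplane section with the largest number of $(k-2)$-dimensional faces.*

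**Proof:** A hyperplane cutting all facets of $\Pi$ gives a section with one such face for each facet. A hyperplane missing a facet gives fewer, because the inequality of that facet is nowhere tight on the section. So an optimum hyperplane meets all facets iff a splitting exists. □

## 8 Results

**Theorem 8.1:** *Given the extreme points and facets of a rational polytope $P$, we can compute in polynomial time a Class 2 polytope $K$ having $P$ as a facet. The numbers of extreme points and facets of $K$ are bounded by a polynomial in the total number of extreme points and facets of $P$.*

**Proof:** Let $R$ be a pyramid over $P$. If its dimension is at most 3, take $K=R$. Otherwise apply Theorem 6.1, with $\mathcal G$ consisting of all facets except $P$.

Every extreme point of $R$ lies on a member of $\mathcal G$, so all extreme points of $K$ are protected. Their number is bounded by Theorem 3.1. □

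**Theorem 8.2:** *Deciding whether a polytope specified by rational linear inequalities belongs to Class 2 is coNP-complete. It remains so when the complete list of extreme points is supplied as well.*

**Proof:** A certificate for Class 1 consists of an extreme point $v$, and an ordered pair of extreme points on each facet incident at $v$. One LP checks whether some hyperplane through $v$ has all the first members of these pairs strictly on one side, and all the second members strictly on the other. So the problem is in coNP.

For hardness, take $\Pi$ from Theorem 7.1, and let $R$ be a pyramid over $\Pi$ with apex $v$. A hyperplane through $v$ cuts the facet $\langle F\cup\{v\}\rangle$ iff it cuts the facet $F$ of $\Pi$. Also, every hyperplane in the affine hull of $\Pi$ extends to one through $v$. So $v$ is protected in $R$ iff there is no splitting.

Apply Theorem 6.1 with $\mathcal G=\{\Pi\}$. In the resulting polytope $K$, the facets incident at $v$ are unchanged, and all other extreme points are protected. Hence $K$ belongs to Class 2 iff there is no splitting. Both descriptions of $K$ are computed in polynomial time. □

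One might try to avoid the recognition problem by asking only for an algorithm that succeeds on Class 2 and never returns an incomplete list. The last theorem shows that this is the general problem again.

**Theorem 8.3:** *The following statements are equivalent.*

1. *There is a polynomial time algorithm that, for every polytope specified by rational linear inequalities, either outputs all its extreme points or correctly reports that it belongs to Class 1.*
2. *Polytope verification can be solved in polynomial time for all rational polytopes.*

**Proof:** Assume 2. Apply the FO step and verify its output. If the list is incomplete, the polytope is in Class 1 by Theorem 3.1.

Assume 1. Let $P$ be given with a list $V$ of some of its extreme points. By solving LPs we may assume that $P$ has full dimension and that its inequalities are nonredundant.

Run the algorithm of Theorem 8.1 as though $V$ were complete, stopping it if it exceeds its polynomial time bound. Check by LPs that the inequalities it outputs define a polytope $K$ having $P$ as a facet. If anything fails, $V$ is incomplete.

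Otherwise apply the algorithm in statement 1 to $K$. If it reports Class 1, then $V$ is incomplete by Theorem 8.1. If it lists the extreme points of $K$, select those lying on $P$ and compare them with $V$. □

We have not determined the order of growth of the least number of facets of a Class 2 polytope of dimension $n$. Theorems 4.2 and 5.1 place it between $n(n+2)/8$ and $O(n^{31})$, and the count giving the upper exponent is crude.
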